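# The Price of Equal Regrets: Trading Fairness for Communication in Multi-Agent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In cooperative multi-agent multi-armed bandits (CMA2B), $M$ agents learn the same $K$-armed bandit and exchange messages. The UCB-TCOM algorithm of Wang et al. (2023) protects the worst agent by giving all agents exactly the same regret, and it uses $O(KM\log\log T)$ broadcasts in $T$ rounds. We study what this equality costs.

Consider Gaussian instances whose gaps all have a known order $\Delta\le M^{-1/2}$, with a known horizon $T$. Require near-optimal individual regret, and require the standard deviation of the regrets across agents to be at most $\eta K\log T/(M\Delta)$ in expectation. We prove that
$$\Theta\big(M\min\{K,\ 1/(\eta^2\log T)\}\big)$$
bits are necessary and sufficient. This holds when $T\ge (KM/\Delta)^4$ and both $\log^2T$ and $\eta^2K\log^3T$ are at most a small constant times $\min\{K,M\}$.

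We also show that an anytime algorithm with UCB-TCOM's regret guarantee and exactly equal regrets needs $\Omega(KM\log\log T)$ bits on some instance, when $\log^2(KM)\le\log T\le cM$. The lower bounds allow arbitrary interactive protocols, including those that signal through timing or silence.

## 1 Introduction

Agents that face the same stochastic bandit can share the cost of exploration. With enough communication, the *group regret* of $M$ agents has the same order as the regret of one learner. The *individual regret*, which is that of the worst agent, can then be smaller by a factor of $M$.

Wang et al. (2023) obtain this factor through symmetry. In their UCB-TCOM algorithm, all agents pull the same arm in every round, so the group regret is divided exactly evenly. DoE-bandit (Yang et al., 2023) follows the same principle. Both communication bounds contain the product $KM$, because every agent holds a share of the data on every arm. Wang et al. leave open how many bits their approach needs.

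Could a better protocol keep the regrets equal and avoid this product? The agents might explore different arms, estimate their losses, and compensate for the differences. We show that such compensation has a precise limit. A low-regret algorithm learns the mean of a bad arm only roughly. Agents that pull different arms therefore have regrets that differ by an amount no one can predict. Keeping this amount small forces many agents to share each arm, and pooling their observations then takes many bits.

**Table 1.** Comparison on instances with gaps of order $\Delta$. The spread is the expected standard deviation of regret across agents. In the last two rows, $g\ge1$ is a parameter and $\Phi=1+\log(\log T/\log T_0)$, where the guarantees must hold throughout $[T_0,T]$. These rows assume the conditions of Corollary 3.

| | Spread | Communication |
|---|---|---|
| UCB-TCOM (Wang et al., 2023) | $0$ | $O(KM\log(\Delta^{-1}\log T))$ messages |
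| DoE-bandit (Yang et al., 2023), known $T$ | $0$ | $O(KM\log\Delta^{-1})$ messages |
| DEMAB (Wang et al., 2020), known $T$, group regret only | not analyzed | $O(M\log T)$ numbers |
| StratElim (Theorem 1) | $O(\sqrt{gK\log T}/(M\Delta))$, and $0$ if $g=1$ | $O(\Phi KM/g)$ bits |
| Any near-optimal algorithm (Theorem 2) | $O(\sqrt{gK\log T}/(M\Delta))$ | $\Omega(\Phi KM/g)$ bits |

**Contributions.** Our main result is the lower bound in Theorem 2. It assumes only small group regret and small spread, so it also covers algorithms with no symmetric structure. In §3 we give an algorithm, StratElim, that has near-optimal individual regret on all sub-Gaussian instances and a tunable spread. In the range stated in Corollary 3, the two bounds agree up to constants in $K$, $M$, $T$ and the spread simultaneously. Corollary 4 specializes the lower bound to the guarantee of UCB-TCOM.

**Related works.** Wang et al. (2020) prove an $\Omega(M)$ communication lower bound in a server–agent model. Their DEMAB protocol divides the arms among the agents, and shows that group regret alone does not require a factor $K$. Karpov & Zhang (2024) bound the number of communication rounds from below. To our knowledge, no earlier result relates communication to the disparity between the agents' regrets. Appendix A discusses further work and the origins of our tools.

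## 2 Model

**System model.** There are $K\ge2$ arms and $M\ge2$ agents. Arm $k$ gives independent $(1/2)$-sub-Gaussian rewards with mean $\mu(k)\in[0,1]$. Each agent pulls one arm per round, and there are no collisions. For the analysis we order the arms so that $\mu(1)>\mu(2)\ge\dots\ge\mu(K)$, and put $\Delta_k=\mu(1)-\mu(k)$.

For $\Delta\le1/5$, let $\mathcal I(\Delta)$ be the class of instances with Gaussian rewards of variance $1/4$ in which every suboptimal arm has gap in $[\Delta/2,3\Delta]$. Any arm may be the optimal one.

**Group and individual regret.** Let $N_{ik}(t)$ count the pulls of arm $k$ by agent $i$ in the first $t$ rounds, and let $R_i(t)=\sum_k\Delta_kN_{ik}(t)$. Define
$$R^{\rm grp}_t=\mathbb E\sum_iR_i(t),\qquad R_t^{\rm ind}=\mathbb E\max_iR_i(t).$$
Wang et al. (2023) write their definition with realized rewards. Their symmetry argument bounds the pseudo-regret version used here.

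**Regret spread.** With $\bar R(t)=\frac1M\sum_iR_i(t)$, the *spread* is
$$D_t=\mathbb E\Big[\Big(\frac1M\sum_i\big(R_i(t)-\bar R(t)\big)^2\Big)^{1/2}\Big].$$
It is zero exactly when $R^{\rm ind}_t=R^{\rm grp}_t/M$.

**Communication.** Agents have private coins and a shared random seed $U$. After each round they may hold finitely many turns, and the messages determine when the turns end. In a turn, each agent broadcasts a finite binary string or stays silent. The transcript $\Pi_t$ records all turns through round $t$, including senders and silences. The cost on an instance is the entropy
$$B_T=H(\Pi_T\mid U).$$
This is at most the expected length of any prefix-free encoding of the transcript. For our algorithm, we bound the expected number of bits actually sent.

Logarithms are natural. The notation $\lesssim$ hides an absolute constant, and $\lesssim_C$ hides a constant that depends only on $C$.

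## 3 Algorithm Design

StratElim is a phased elimination algorithm with three inputs:

- an integer $g\in[1,\min\{K,M\}]$, the largest number of distinct arms pulled in one round;
- an initial integer horizon $T_0\ge KM$;
- an upper bound $\bar\Delta\ge\Delta_K$, where $\bar\Delta=1$ is always valid.

### 3.1 Sampling a Set of Arms

The routine $\mathrm{Sample}(\mathcal S,s,b)$ takes a set of arms, a phase index and an integer $b\ge1$. Put
$$h=\min\{g,|\mathcal S|\},\qquad m=\lfloor M/h\rfloor,\qquad n=4^shb.$$

1. Divide the agents into $h$ groups, each with at least $m$ members.
2. List $\mathcal S$, repeat its first arms until the length is a multiple of $h$, and cut the list into blocks of $h$ arms. Each arm appears at most twice.
3. For each block in turn, match its arms to the groups by a fresh, shared, uniformly random cyclic shift. Every agent pulls its group's arm $n$ times.
4. The *reporters* for an arm are the first $\lceil m/b\rceil$ members of the group that pulled its first copy.

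The routine lasts at most $2|\mathcal S|4^sb$ rounds.

At the end of the phase, each reporter rounds its sample mean, randomly and without bias, to a neighboring point of $n^{-1/2}\mathbb Z$. The first reporter for an arm broadcasts its grid index. The others then broadcast their differences from that index. An integer $z$ is sent with a prefix-free code of length $O(\log(2+|z|))$. The estimate $y_k$ is the average of the reports for arm $k$.

### 3.2 StratElim: Elimination with Strata

Two choices give the optimal trade-off. First, arms are sampled side by side only if their estimates agree to within one standard error. The groups then collect nearly equal regret. Second, an arm that is far from elimination gets few reporters, who make up for this by pulling it longer. Such an arm has a small gap, so the extra pulls are cheap.

**Algorithm 1: StratElim**, with $\lambda=1+\sqrt{\log K}$

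```
 1: Phase 0 (run once): Sample([K], 0, 1); broadcast; store the estimates
 2: for epoch j = 0, 1, ..., cut off after round T_j = T_0^(2^j), do
 3:     L ← 16 log T_j;  A ← [K];  y ← the stored phase-0 estimates
 4:     for phase s = 1, 2, ... do
 5:         δ ← 2^(1−s)/√M;  ε ← δ√L
 6:         gap_k ← (max of y over A) − y_k, for each k in A
 7:         remove from A every arm with gap_k > 2ε
 8:         if |A| = 1, all agents pull that arm until the epoch ends
 9:         for each nonempty stratum S_x = {k in A : ⌊gap_k/δ⌋ = x} do
10:             d ← min{Δ̄, (x+λ)δ};  b ← ⌈√(ε/d)⌉
11:             Sample(S_x, s, b)
12:         broadcast the reports; replace y by the new estimates
```

**Remark 1 (Comparison to UCB-TCOM and DEMAB).** With $g=1$, all agents pull the same arm, as in UCB-TCOM. With large $g$, they divide the arms, as in DEMAB. The strata and the choice of $b$ control the spread between these two designs.

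## 4 Theoretical Results

### 4.1 Result Overview

For $T\ge T_0$, write $\Phi=1+\log(\log T/\log T_0)$. A known horizon corresponds to $T_0=T$ and $\Phi=1$.

**Theorem 1 (Upper bounds).** *Let $\ell_t=\log\max\{t,T_0\}$. On every instance with $\Delta_K\le\bar\Delta$, and for every $t$, StratElim satisfies*
$$R^{\rm ind}_t\lesssim\sum_{k>1}\frac{\ell_t}{M\Delta_k}+K\Delta_K,\qquad D_t^2\lesssim g\sum_{k>1}\Big(\frac{\ell_t}{M^2\Delta_k^2}+\Delta_k^2\Big).$$
*If $g=1$, then $D_t=0$. For $T\ge T_0$, the expected number of bits sent, and hence $B_T$, is*
$$O\Big(\rho\,\Phi\,\frac{KM}{g}+(K+M)\log^2T\Big),$$
*where*
$$\rho=\min\bigg\{\sqrt{\frac{\bar\Delta}{\Delta_2}},\ \ 1+\Big(\frac{\log K}{\log T_0}\Big)^{1/4}\log\frac{2\log T}{\Delta_2}\bigg\}.$$

The proof, in Appendix B.3, treats each agent's deviation from a common regret process as a martingale driven by the random shifts.

**Theorem 2 (Lower bound).** *For every $C\ge1$ there is $c>0$ with the following property. Let $\Delta\le1/5$, $g\ge1$, $T\ge T_0\ge(KM/\Delta)^4$ and $g\log T\le cM$. Suppose that on every instance in $\mathcal I(\Delta)$, and for every $t\in[T_0,T]$, an algorithm satisfies*
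$$R_t^{\rm grp}\le\frac{CK\log t}{\Delta},\tag{1}$$
$$D_t\le\frac{C\sqrt{gK\log t}}{M\Delta}.\tag{2}$$
*Then $B_T\ge c\,\Phi KM/g$ on some instance in $\mathcal I(\Delta)$.*

In Theorem 2, $g$ only measures the permitted spread and places no restriction on the pulls. The proof, in Appendix B.4, first shows that (2) disperses the pulls of a typical arm over many agents. It then shows that pooling dispersed evidence requires large entropy.

**Corollary 3 (The trade-off).** *Let $C$ be a sufficiently large absolute constant and $c$ a sufficiently small one. Assume*
$$\Delta\le M^{-1/2},\qquad T\ge T_0\ge(KM/\Delta)^4,\qquad 1\le g\le\frac{c\min\{K,M\}}{\log^2T}.$$
*Consider the algorithms that satisfy $R^{\rm ind}_t\le CK\log t/(M\Delta)$ and (2) on $\mathcal I(\Delta)$ throughout $[T_0,T]$. The smallest worst-case value of $B_T$ over $\mathcal I(\Delta)$ among them is*
$$\Theta(\Phi KM/g).$$
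*For $g=1$, this remains true if (2) is replaced by $D_t=0$.*

*In particular, take $T_0=T$ and replace (2) by $D_T\le\eta K\log T/(M\Delta)$. If $\max\{\log^2T,\eta^2K\log^3T\}\le c\min\{K,M\}$, the optimal cost is*
$$\Theta\big(M\min\{K,\ 1/(\eta^2\log T)\}\big).$$

**Corollary 4 (Exactly equal regrets).** *Suppose that on all Gaussian instances of variance $1/4$, and at all times, an algorithm has*
$$R^{\rm grp}_t\le C\Big(\sum_{k>1}\frac{\log t}{\Delta_k}+KM\Big),\qquad R_t^{\rm ind}=\frac{R_t^{\rm grp}}M.$$
*There is $c>0$, depending only on $C$, such that $B_T\ge cKM\log\log T$ on some instance whenever $\log^2(KM)\le\log T\le cM$.*

Both corollaries are proved in Appendix B.5.

### 4.2 Discussions

**(a) How far UCB-TCOM can be improved.** The hypotheses of Corollary 4 are the regret bound and the even division obtained by Wang et al. (2023). In the stated range, no quantizer, trigger or arm-selection rule can keep both with $o(KM\log\log T)$ bits. This gives a lower bound for the question in their footnote 2. Corollary 3 shows that the bound is attained on $\mathcal I(1/M)$ when also $\log^2T\le c\min\{K,M\}$.

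**(b) The effect of relaxing equality.** Take $K=M$, $\Delta=1/M$ and $T=T_0=M^{12}$. Exactly equal regrets cost $\Theta(M^2)$ bits. A relative spread of $\eta=M^{-1/4}$ costs $\Theta(M^{3/2}/\log M)$ bits. With no constraint on the spread, Theorem 1 gives $O(M\log^2M)$ bits. The individual regret bound has the same order in all three cases.

**(c) Knowledge of the gaps.** The lower bound allows the algorithm to know $\Delta$, and the matching upper bound uses $\bar\Delta=3\Delta$. Under the conditions of Corollary 3, this knowledge is unnecessary once $\log T_0\ge\log K\cdot\log^4(1/\Delta)$, because $\bar\Delta=1$ then gives $\rho=O(1)$.

**(d) Scope.** The lower bound concerns bits, and one long message can describe every arm. It also requires $g\log T\le cM$, so that each agent's evidence about an arm is weak. It does not assert that communication keeps growing as $T\to\infty$ with $M$ fixed. Finally, the spread compares the quality of the agents' decisions and excludes the noise in their realized rewards.

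## 5 Conclusion

Dividing regret evenly can take far more communication than keeping every agent's regret small. For Gaussian instances with comparable gaps, we determined the cost up to constants in the range of Corollary 3. It remains open to find the trade-off for arbitrary gap profiles and for horizons beyond $\log T\asymp M/g$.

## A Related Works

**Fairness of exploration.** Baek & Farias (2021) divide the cost of exploration among groups by bargaining. Ben-Porat et al. (2025) study the envy that exploration creates between users. Neither work limits communication.

**Anytime communication.** A factor $\log\log T$ also appears in the analysis of communication rounds by Liu et al. (2015) and of batches by Jin et al. (2021). Those results do not measure how much must be said in a round.

**Lower-bound tools.** Our change of measure follows Lai & Robbins (1985). The product structure of transcripts is standard in communication complexity (Bar-Yossef et al., 2004). Shamir (2014) and Braverman et al. (2016) study the detection of shifted coordinates under communication limits. The first step of Lemma 2 adapts the sub-Gaussian information bounds of Barnes et al. (2020) and Acharya et al. (2020). In our problem the agents can avoid such bounds by dividing the arms among themselves, so the main task is to show how fairness limits that division.

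**Algorithmic tools.** StratElim uses phased elimination with squared horizons (Auer & Ortner, 2010), division of arms among agents (Wang et al., 2020), and randomized blocks (Fisher, 1935). Its reports use differential coding and random rounding, as in Shi et al. (2021) and Hanna et al. (2021).

## B Proofs for Section 4

### B.1 Main Difficulties

The lower bound faces three obstacles.

1. Similar regrets need not come from similar pull counts, because differences on separate arms can cancel. Lemma 3 shows that the agents know too little to arrange this cancellation.
2. The agents choose their samples adaptively. Lemma 2 is an entropy inequality that allows this.
3. A regret bound controls only first moments of the counts, while Lemma 2 needs second moments. Stopping at a global count would destroy the product structure of the transcript. Lemma 4 uses private random alarms, which truncate the counts and preserve that structure.

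### B.2 Preliminaries

**Lemma 1.** *If a Gaussian vector $X$, with any mean, has covariance trace $V$, then $\mathbb P(\|X\|^2\le y)\le e(1+2V/y)^{-1/2}$ for all $y>0$.*

*Proof.* Let $\sigma_j^2$ be the covariance eigenvalues. Gaussian integration gives
$$\mathbb Ee^{-\|X\|^2/y}\le\prod_j(1+2\sigma_j^2/y)^{-1/2}\le(1+2V/y)^{-1/2}.$$
Apply Markov's inequality. ∎

For the next lemma, consider a filtration with initial $\sigma$-field $\mathcal F$. Finitely many standard Gaussians are revealed in turn, each independent of the past. Before it is revealed, each is assigned to at most one of finitely many *cells*.

Fix $a>0$. Let $W_j$ be $a$ times the sum of the variables in cell $j$, and let $Q_j$ be $a^2$ times their number. Put
$$Z_j=W_j-Q_j/2,\qquad \Lambda_1=\sum_j\mathbb EQ_j,\qquad \Lambda_2=\sum_j\mathbb EQ_j^2.$$

**Lemma 2.** *For every discrete random variable $\Gamma$ with $H=H(\Gamma\mid\mathcal F)<\infty$,*
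$$-\sum_j\mathbb E\log\mathbb E[e^{Z_j}\mid\mathcal F,\Gamma]\ \lesssim\ \sqrt{H\Lambda_2}+\sqrt{\Lambda_1\Lambda_2}+\Lambda_2.$$

*Proof.* In each cell, the running values of $W$, $W^2-Q$ and $W^4-6QW^2+3Q^2$ are martingales. The last gives $\mathbb EW^4\le6(\mathbb EQ^2\,\mathbb EW^4)^{1/2}$. Hence
$$\mathbb EW=0,\qquad\mathbb EW^2=\mathbb EQ,\qquad\mathbb EW^4\le36\,\mathbb EQ^2.\tag{3}$$
Write $u_j=\mathbb E[W_j\mid\mathcal F,\Gamma]$ and $q_j=\mathbb E[Q_j\mid\mathcal F,\Gamma]$.

*Step 1: conditional means.* For $\mathcal F$-measurable coefficients $\alpha_j$, the variable $\exp\sum_j(\alpha_jW_j-\alpha_j^2Q_j/2)$ has mean one given $\mathcal F$. Fix a value $\gamma$ of $\Gamma$. Given also $\Gamma=\gamma$, the mean is at most $1/\mathbb P(\gamma\mid\mathcal F)$. By Jensen's inequality,
$$\sum_j\Big(\alpha_ju_j(\gamma)-\tfrac12\alpha_j^2q_j(\gamma)\Big)\le\log\frac1{\mathbb P(\gamma\mid\mathcal F)}.$$
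Choose $\alpha_j=u_j(\gamma)/q_j(\gamma)$. If $q_j(\gamma)=0$, then $u_j(\gamma)=0$ and we read the ratio as zero. Averaging gives $\sum_j\mathbb E[u_j^2/q_j]\le2H$.

By (3), $\mathbb E[u_j^2q_j]\le(\mathbb EW_j^4\,\mathbb EQ_j^2)^{1/2}\le6\mathbb EQ_j^2$. Cauchy–Schwarz now yields
$$\sum_j\mathbb Eu_j^2\le\sqrt{12H\Lambda_2}.\tag{4}$$

*Step 2: one cell.* Let $f(x)=\log(e^x-x)$. We have $f(0)=f'(0)=0$ and $f''(0)=1$, and $f''$ and $f'''$ are bounded on $\mathbb R$. So for an absolute constant $c_0$,
$$f(x+w)\ge x^2/2-c_0\big(|x|^3+|xw|+w^2\big).\tag{5}$$

Put $x=W-u$ and $w=-(Q-q)/2$. Then $x+w=Z-\mathbb E[Z\mid\mathcal F,\Gamma]$ has conditional mean zero. Therefore
$$\begin{aligned}\log\mathbb E[e^Z\mid\mathcal F,\Gamma]&=\mathbb E[Z\mid\mathcal F,\Gamma]+\log\mathbb E[e^{x+w}-(x+w)\mid\mathcal F,\Gamma]\\&\ge\mathbb E[Z+f(x+w)\mid\mathcal F,\Gamma].\end{aligned}$$

By (3), $\mathbb EZ=-\mathbb EQ/2$ and $\mathbb Ex^2=\mathbb EQ-\mathbb Eu^2$. Moreover,
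$$\mathbb E|x|^3\le8\mathbb E|W|^3\le48\sqrt{\mathbb EQ\,\mathbb EQ^2},\qquad \mathbb E|xw|\le\sqrt{\mathbb EQ\,\mathbb EQ^2},\qquad \mathbb Ew^2\le\mathbb EQ^2.$$
When we apply (5), the two terms $\mathbb EQ/2$ cancel. This leaves
$$-\mathbb E\log\mathbb E[e^Z\mid\mathcal F,\Gamma]\lesssim\mathbb Eu^2+\sqrt{\mathbb EQ\,\mathbb EQ^2}+\mathbb EQ^2.$$
Sum over the cells, and use (4) and Cauchy–Schwarz. ∎

### B.3 Proof of the Upper Bounds (Theorem 1)

**Accuracy.** Given the past, a reporter's sample mean has sub-Gaussian variance proxy $1/(4n)$. By Hoeffding's lemma, rounding adds at most $1/(4n)$. There are at least $M/(2hb)$ reporters per arm, so an estimate made in phase $s$ has variance proxy at most $1/(4^sM)$.

Fix epoch $j$. At the start of a phase $s\ge1$, put $e_k=|y_k-\mu(k)|/\delta$ for arms in $A$, and $e_k=0$ otherwise. Define
$$e_*=\max_ke_k,\qquad z_k=1+e_k+e_1.$$
The sub-Gaussian bound gives $\mathbb Ee_*\lesssim\lambda$ and $\mathbb Ez_k^3\lesssim1$. These bounds are unconditional, so reusing phase 0 does not affect them.

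Let $\mathcal G$ be the event that $e_*\le\sqrt L$ in every phase of the epoch. A union bound gives $\mathbb P(\mathcal G^c)\le2T_j^{-6}$. On $\mathcal G$, arm 1 is never removed, and every surviving arm has $\Delta_k\le4\varepsilon$. In particular, sampling takes place only while $\Delta_2\le4\varepsilon$.

In every stratum, $x\delta\le2\varepsilon$ and $\lambda\le\sqrt L$. Hence
$$d\le3\varepsilon,\qquad \sqrt{\varepsilon/d}\le b\le3\sqrt{\varepsilon/d},\qquad bd\le6\varepsilon.\tag{6}$$
On $\mathcal G$, an arm $k\in\mathcal S_x$ satisfies $x\delta-2e_*\delta\le\Delta_k\le(x+z_k)\delta$. Together with $\Delta_k\le\bar\Delta$, this gives
$$\Delta_k\le z_kd,\qquad\Delta_k\le(1+2e_*/\lambda)d,\qquad d\le\Delta_k+(2e_*+\lambda)\delta.\tag{7}$$

**Individual regret.** A stratum takes at most $2|\mathcal S_x|4^sb$ rounds. On $\mathcal G$, (6) and (7) bound every agent's regret in phase $s$ by
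$$12|A|\,4^s\varepsilon\,(1+2e_*/\lambda).$$
If sampling takes place, then $|A|\le2\,\#\{k>1:\Delta_k\le4\varepsilon\}$. Also $4^s\varepsilon=4L/(M\varepsilon)$, and $\varepsilon$ halves in each phase. Taking expectations and summing gives $O(\sum_{k>1}L/(M\Delta_k))$.

The event $\mathcal G^c$ adds at most $2T_j^{-5}$, which this bound absorbs. The value of $L$ doubles between epochs and is at most $32\ell_t$ at time $t$. Phase 0 adds at most $2K\Delta_K$. This proves the regret bound.

**Spread.** If $g=1$, all agents always pull the same arm, so $D_t=0$.

For general $g$, define $R^\circ(t)$ by replacing, in each block, the gap of an agent's arm by the average gap of the block. This process is the same for all agents. The difference $R_i(t)-R^\circ(t)$ is a sum of martingale differences, one per block, because each shift is uniform given the past. Moreover,
$$D_t^2\le\frac1M\sum_i\mathbb E\big(R_i(t)-R^\circ(t)\big)^2.$$
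It therefore suffices to bound the expected sum of the conditional variances.

For any number $\nu$, the conditional variance of a full or partial block is at most $(n^2/h)\sum_{k\in\text{block}}(\mu(k)-\nu)^2$. One call to Sample thus contributes at most
$$2g\,16^sb^2\sum_{k\in\mathcal S}(\mu(k)-\nu)^2.\tag{8}$$
For phase 0, taking $\nu=\mu(1)$ gives $2g\sum_k\Delta_k^2$.

In a later phase, a stratum with one arm contributes zero. For any other stratum, let $\nu$ be the estimate of one of its arms, so that $|\mu(k)-\nu|\le(1+e_k)\delta$. If arm 1 is present, charge its term to another arm of the stratum. On $\mathcal G$, (6) and (7) give $b^2\le9\varepsilon z_k/\Delta_k$ for each suboptimal arm of the stratum. By (8), the phase contributes at most a constant times
$$g\sum_{k>1:\,\Delta_k\le4\varepsilon}\frac{16^s\delta^2\varepsilon z_k^3}{\Delta_k}=16g\sum_{k>1:\,\Delta_k\le4\varepsilon}\frac{Lz_k^3}{M^2\varepsilon\Delta_k}.$$
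Taking expectations and summing over phases gives $O(g\sum_{k>1}L/(M^2\Delta_k^2))$.

The conditional variances in the epoch always sum to at most $T_j^2$. So $\mathcal G^c$ adds at most $2T_j^{-4}\lesssim M^{-2}$. Summing over epochs proves the spread bound.

**Communication.** The first report on an arm in a phase takes $O(L)$ expected bits, because $n\le T_j$. Every other report is an integer whose second moment, given the past, is at most one. It takes $O(1)$ expected bits.

A stratum produces at most
$$|\mathcal S|\Big(1+\frac M{hb}\Big)\le|\mathcal S|+M+\frac{|\mathcal S|M}{gb}\tag{9}$$
reports. An epoch has $O(L)$ phases, each with at most $2\sqrt L+1$ strata. The first reports and the first two terms of (9) therefore cost $O((K+M)L^2)$ bits per epoch.

For the last term of (9), fix an arm $k$ and sum $1/b\le\sqrt{d/\varepsilon}$ over the phases in which it is sampled. On $\mathcal G$, these phases have $\varepsilon\ge\max\{\Delta_k,\Delta_2\}/4$. There are $O(\log(2\log T/\Delta_2))$ of them. The sum can be bounded in two ways:

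- Using $d\le\bar\Delta$, it is $O(\sqrt{\bar\Delta/\Delta_2})$.
- Using (7), each term is at most $\sqrt{\Delta_k/\varepsilon}+\sqrt{(2e_*+\lambda)/\sqrt L}$. The first parts sum to $O(1)$. Each second part has expectation $O((\log K/L)^{1/4})$.

So the last term of (9) costs $O(\rho KM/g)$ per epoch. On $\mathcal G^c$ there are at most $KMT_j\le T_j^2$ reports, whose expected contribution is negligible. Phase 0 costs $O(KM/g+K\log T)$. There are $O(\Phi)$ epochs by time $T$, and their values of $L^2$ sum to $O(\log^2T)$. This gives the stated number of bits.

Given $U$, earlier messages determine who speaks and when. The concatenated codewords are therefore a prefix-free encoding of $\Pi_T$, and the same bound holds for $B_T$. ∎

### B.4 Proof of the Lower Bound (Theorem 2)

We take $c$ sufficiently small in terms of $C$. Since $g\log T\le cM$, this also makes $M$ and $T_0$ large. Put $\kappa=K-1$. For $t\in[T_0,T]$, write
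$$L=\log t,\qquad n_0=4CL/\Delta^2.$$
By (1), on every instance in $\mathcal I(\Delta)$,
$$\mathbb E[\text{total number of suboptimal pulls by time }t]\le\kappa n_0.\tag{10}$$

**The instances.** Let $\mu(1)=1/2+\Delta$, and let $\mu(k)=1/2+\theta_k$ for $k>1$. The $\theta_k$ are independent $\mathcal N(0,\tau^2)$ variables with $\tau^2=\Delta^2/(8\log T_0)$. Arms are not sorted in this proof.

Let $\mathcal E$ be the event that all $|\theta_k|\le\Delta/2$. Then $\mathbb P(\mathcal E^c)\le2K/T_0\le1/20$. On $\mathcal E$, the instance lies in $\mathcal I(\Delta)$. So does its *$k$-th alternative*, in which $\mu(k)$ is raised by $2\Delta$ and arm $k$ becomes optimal.

Write $N_k=\sum_iN_{ik}(t)$. Put $n_1=80n_0$ and $n_2=C_1gn_0^2/M$, where $C_1$ is sufficiently large in terms of $C$. Call an arm $k>1$ *dispersed* at time $t$ if
$$N_k\le n_1\qquad\text{and}\qquad\sum_iN_{ik}(t)^2\le n_2.$$

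**Lemma 3 (Small spread disperses the pulls).** *For each $t\in[T_0,T]$, with probability at least $0.7$, the event $\mathcal E$ holds and at least $\kappa/2$ arms are dispersed.*

*Proof.* Let $X_i=R_i(t)-\bar R(t)$. Every agent makes $t$ pulls, so whichever arm is optimal,
$$X_i=-\sum_k\big(N_{ik}(t)-N_k/M\big)\mu(k).$$
Condition on all coins, pulls and rewards of all agents through time $t$. The $\theta_k$ are then independent Gaussians with variances $(\tau^{-2}+4N_k)^{-1}$. So $X$ is conditionally Gaussian, with covariance trace
$$V=\sum_{k>1}V_k,\qquad V_k=\frac{\sum_i(N_{ik}(t)-N_k/M)^2}{\tau^{-2}+4N_k}.$$

Set $y=400C^2gKL/(M\Delta^2)$. By (2), $\mathbb E[\|X\|\mathbf 1_{\mathcal E}]\le\sqrt y/20$. Hence $\mathbb P(\|X\|^2\le y)\ge0.9$. When $V>400y$, Lemma 1 bounds the conditional probability of this event by $e/\sqrt{801}<0.1$. It follows that $\mathbb P(V\le400y)\ge0.8$.

By (10) and Markov's inequality, with probability at least $0.9$, both $\mathcal E$ and $\sum_{k>1}N_k\le20\kappa n_0$ hold. All three conditions therefore hold with probability at least $0.7$.

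In that case, at least $\kappa/2$ arms have both $N_k\le80n_0$ and $V_k\le1600y/\kappa$. Since $\tau^{-2}\le2n_0$, each of these arms satisfies
$$\sum_iN_{ik}(t)^2=(\tau^{-2}+4N_k)V_k+\frac{N_k^2}M\lesssim_C\frac{gn_0^2}M.\qquad∎$$

From now on, $\theta$ is drawn conditionally on $\mathcal E$. The probability in Lemma 3 can only increase.

**Lemma 4 (Each window needs fresh communication).** *Let $r=\lceil6400C\rceil$ and $t\in[T_0,T]$. Suppose that $t'=0$ or $T_0\le t'\le t^{1/r}$. Then*
$$H(\Pi_t\mid\Pi_{t'},U,\theta)\gtrsim_C KM/g.$$

*Proof.* Assume that this entropy is finite. Write each reward as its mean plus $\xi/2$, where the noises $\xi$ are independent standard Gaussians indexed by round and agent. Let $\mathcal F$ be generated by $\theta$, $U$, all private coins of the algorithm, and all noises through round $t'$. Order the pulls in the window $(t',t]$ by round and then by agent.

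*Step 1: alarms.* Let $F(j)=j/n_1+j^2/n_2$. At an agent's $j$-th pull of arm $k>1$ within the window, an alarm rings with probability
$$1-e^{-(F(j)-F(j-1))}.$$
The alarm uses a new private coin, tossed before the reward is revealed. Alarms exist only in the analysis and do not affect the algorithm.

Let $J_k$ record the round and agent of the first alarm on arm $k$, with $J_k=\infty$ if there is none. A pull of arm $k$ in the window is *counted* if it strictly precedes $J_k$. Let $\tilde N_{ik}$ be the number of counted pulls by agent $i$.

Condition on the run of the algorithm. An initial segment of the pulls of arm $k$, with counts $(j_i)$, is free of alarms with probability $\exp(-\sum_iF(j_i))$. Hence $\mathbb P(\sum_iF(\tilde N_{ik})>x)\le e^{-x}$ for all $x\ge0$. This sum therefore has mean at most one, and
$$\sum_i\mathbb E\tilde N_{ik}\le n_1,\qquad\sum_i\mathbb E\tilde N_{ik}^2\le n_2.$$

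Use the setting of Lemma 2 with $a=4\Delta$, where cell $(i,k)$ contains the noises of agent $i$'s counted pulls of arm $k$. The bounds above give
$$\Lambda_1\lesssim_C\kappa L,\qquad\Lambda_2\lesssim_C\kappa gL^2/M.\tag{11}$$

*Step 2: product structure.* Let $\Gamma=(\Pi_t,J_2,\dots,J_K)$. Let $\omega_i$ consist of agent $i$'s noises and alarm coins in the window. Given $\mathcal F$, the $\omega_i$ are independent.

Fix $\mathcal F$ and a value $\gamma$ of $\Gamma$. Against the transcript in $\gamma$, agent $i$'s pulls, messages and alarms are functions of $\omega_i$. The event $\Gamma=\gamma$ says that each agent sends its recorded messages, rings its recorded alarms, and rings no earlier alarm on any arm. This is an intersection of separate conditions on the $\omega_i$.

Consequently the $\omega_i$ remain independent given $(\mathcal F,\Gamma)$, and $Z_{ik}$ is then a function of $\omega_i$. Let $Z_k^{\rm old}$ be the sum of $a\xi-a^2/2$ over all pulls of arm $k$ through round $t'$. Define
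$$Y_k=\mathbb E\Big[e^{Z_k^{\rm old}+\sum_iZ_{ik}}\,\Big|\,\mathcal F,\Gamma\Big]=e^{Z_k^{\rm old}}\prod_i\mathbb E[e^{Z_{ik}}\mid\mathcal F,\Gamma].\tag{12}$$
The exponential martingale gives $\mathbb EY_k=1$.

*Step 3: the evidence must be large.* Let $p_k=\mathbb P(J_k=\infty)$, and let $p'_k$ be the same probability under the $k$-th alternative. On $\{J_k=\infty\}$, every pull of arm $k$ in the window is counted. The exponential inside (12) is then the likelihood ratio of that alternative. Thus $p_k'=\mathbb E[Y_k\mathbf 1\{J_k=\infty\}]$.

Applying Jensen's inequality on this event and on its complement gives
$$-\mathbb E\log Y_k\ge p_k\log\frac{p_k}{p_k'}+(1-p_k)\log\frac{1-p_k}{1-p_k'}\ge p_k\log\frac1{p_k'}-\log2.$$

Given the run, a dispersed arm has no alarm with probability at least $e^{-2}$. Lemma 3 therefore gives $\sum_{k>1}p_k\ge0.35e^{-2}\kappa\ge0.04\kappa$.

Under the alternative, arm $k$ is optimal. The window contains at least $Mt/2$ pulls. By (10), at least $Mt/4$ of them are pulls of arm $k$, except with probability at most $4\kappa n_0/(Mt)$. Hence
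$$p_k'\le\frac{4\kappa n_0}{Mt}+e^{-Mt/(4n_1)}\le\frac{324Kn_0}{Mt}\le\frac K{\Delta^2t}\le t^{-1/2}.$$
Here we used $e^{-x}\le1/x$, then $L\le cM$, and then $t\ge(KM/\Delta)^4$. Since $L$ is large, we conclude that
$$-\sum_{k>1}\mathbb E\log Y_k\ge\kappa(0.02L-\log2)\ge\kappa L/100.\tag{13}$$

*Step 4: the evidence must be communicated.* If $t'>0$, then (10) at time $t'$ gives
$$-\sum_{k>1}\mathbb EZ_k^{\rm old}\le\frac{a^2}2\cdot\frac{4C\kappa\log t'}{\Delta^2}=32C\kappa\log t'\le\frac{\kappa L}{200}.$$
If $t'=0$, this sum is zero. Combine this bound with (12), (13), Lemma 2 and (11). With $H=H(\Gamma\mid\mathcal F)$, we obtain
$$\frac{\kappa L}{200}\lesssim_C L\sqrt{\frac{H\kappa g}M}+\kappa L\Big(\sqrt{\frac{gL}M}+\frac{gL}M\Big).$$
Since $gL/M\le c$, the last term can be absorbed into the left side. Thus $H\gtrsim_C\kappa M/g$.

Each $J_k$ takes at most $Mt+1\le t^2$ values, and $\mathcal F$ determines $(\Pi_{t'},U,\theta)$. Therefore
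$$H\le H(\Pi_t\mid\Pi_{t'},U,\theta)+2\kappa L.$$
The term $2\kappa L\le2c\kappa M/g$ is also absorbed when $c$ is small. This proves the lemma. ∎

**Completing the proof.** Put $t_{-1}=0$ and $t_j=T_0^{r^j}$ for $j\ge0$. The number of indices $j\ge0$ with $t_j\le T$ is
$$1+\lfloor\log_r(\log T/\log T_0)\rfloor\gtrsim_C\Phi.$$
The chain rule and Lemma 4 give
$$H(\Pi_T\mid U,\theta)\ge\sum_{j\ge0:\,t_j\le T}H(\Pi_{t_j}\mid\Pi_{t_{j-1}},U,\theta)\gtrsim_C\Phi KM/g.$$
The left side is an average of $B_T$ over instances in $\mathcal I(\Delta)$, so one of these instances satisfies the bound. ∎

### B.5 Proofs of the Corollaries

**Corollary 3.** The assumptions make $M$ large, so $\Delta\le1/5$. Since $R_t^{\rm grp}\le MR_t^{\rm ind}$, Theorem 2 gives the lower bound.

For the upper bound, run StratElim with parameters $\lfloor g\rfloor$, $T_0$ and $\bar\Delta=3\Delta$. Then $\rho\le\sqrt6$. The condition $\Delta^2\le1/M$ absorbs the terms $K\Delta_K$ and $\Delta_k^2$ in Theorem 1. The condition on $g$ gives $(K+M)\log^2T\lesssim KM/g$. For $g=1$, the spread is zero.

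For the statement about $\eta$, take $g=\max\{1,\eta^2K\log T/C^2\}$. If this maximum is one, use the version with zero spread for the upper bound. ∎

**Corollary 4.** Take $\Delta=1/M$, $g=1$ and $T_0=(KM^2)^4$. On $\mathcal I(\Delta)$, the regret hypothesis implies (1) with constant $\max\{1,3C\}$. Condition (2) holds because $D_t=0$.

For small $c$, the assumed range makes $M$ large, so $\log T\ge\log^2(KM)$ implies $T\ge T_0$. Also $\log T_0\le8\sqrt{\log T}$, which gives $\Phi\gtrsim\log\log T$. Theorem 2 completes the proof. ∎
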